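# Optimality of Universal Sequence Prediction for General Loss and Alphabet when the Model Class Is Wrong

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hutter's error and loss bounds say that one Bayes-mixture is good for all bounded loss functions at once. Its expected regret is at most about $2\sqrt{L\ln w_\mu^{-1}}$, where $L$ is the loss of the informed predictor and $w_\mu$ is the prior weight of the true distribution $\mu$. This requires $\mu$ to lie in the model class, or close to it in relative entropy. We remove the requirement. We construct a deterministic predictor, independent of the loss and the horizon, whose regret is at most about $4A+2\sqrt{L\ln w_\nu^{-1}}$ for every $\mu$ and every model $\nu$. Here $A$ is the expected sum of the one-step total variation distances between $\mu$ and $\nu$. The bound does not depend on the alphabet size and contains no logarithm of the horizon. Both constants, 4 and 2, are optimal among all loss-independent predictors, including randomized ones. No Bayes-mixture satisfies such a bound in general. A second predictor keeps the original bound, up to halving the weights, and attains the new one with an iterated logarithm added. We show that this addition is unavoidable.

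**Keywords.** Sequence prediction; mixture distributions; misspecification; tight loss and error bounds; clipped likelihood ratios; expert advice.

## 1 Introduction

A probability forecast usually serves many people. The same chance of rain is read by a farmer, a pilot and a commuter, and the forecaster does not know what any of them stands to lose. Bayes-mixtures suit this situation. Suppose the data come from a member $\mu$ of a countable class $\mathcal M$ with weights $w_\nu$. Anyone who acts optimally with respect to $\xi=\sum_\nu w_\nu\nu$ has expected regret

$$R\;\le\; b+\sqrt{4Lb+b^2},\qquad b=\ln w_\mu^{-1},\tag{1}$$

where $L$ is the expected loss of someone who knows $\mu$ [Hut03a, Hut03b]. This holds for every finite alphabet, every horizon and every loss with values in $[0,1]$.

The weak point is the assumption $\mu\in\mathcal M$. One unexpected symbol can mislead $\xi$ for the rest of the horizon. We show that another predictor satisfies, up to a factor $1+\varepsilon$ and lower-order terms,

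$$R\;\lesssim\;4A+2\sqrt{L\ln w_\nu^{-1}}\qquad\text{for all }\mu\text{ and all }\nu\in\mathcal M,\tag{2}$$

where $A$ is the cumulative total variation distance between $\mu$ and $\nu$. The model error enters additively and is not multiplied by $L$.

**Section 2** fixes notation and explains why (1) does not yield (2). It defines clipped mixtures, which include $\xi$ as an extreme case, and extends the relative entropy bound to them.

**Section 3** contains the loss bounds. Theorem 3, the main result, is the precise form of (2). Theorem 4 is a bound for clipped mixtures that contains (1) as a special case.

**Section 4** proves optimality. Theorem 5 shows that neither constant in (2) can be lowered. Hutter's lower bound for general predictors left a factor of two open. For predictors that do not know the loss, and in terms of $\ln w_\mu^{-1}$, the upper bound turns out to be the correct one. Theorem 6 shows that Theorem 3 is incompatible with convergence in mean sum, on which the Bayesian analysis rests.

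**Section 5** treats games of chance, earlier work and open questions. **Section 6** summarizes.

The closest earlier results, besides (1), are the robust online estimator of Appel and Kosoy [AK25], the optimal factor for density estimation of Bousquet, Kane and Moran [BKM19], and expert bounds for a single known loss [FS97, HP05]. Section 5.2 compares them with ours.

## 2 Setup and Convergence

Section 2.1 introduces notation, and Section 2.2 gives two examples with $\mu\notin\mathcal M$. Section 2.3 constructs clipped mixtures, and Section 2.4 bounds their distance from $\mu$.

### 2.1 Random Sequences and Losses

The alphabet $\mathcal X$ is finite. An *environment* or *predictor* $\rho$ assigns a probability vector $\rho_t=\rho(\cdot|x_{<t})$ to every history. For a measure on sequences, complete the conditionals arbitrarily on histories of probability zero. The class $\mathcal M$ is countable, with weights $w_\nu>0$ summing to one. The true environment $\mu$ is arbitrary.

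Expectations are under $\mu$ unless indicated otherwise. We write

$$\langle p,f\rangle=\sum_xp(x)f(x),\qquad \mathsf T[Z_t]=\sum_{t=1}^n\mathbf E Z_t .$$

With $D$ denoting relative entropy, put

$$A_n(\mu,\nu)=\mathsf T\big[\tfrac12\|\mu_t-\nu_t\|_1\big],\quad S_n(\mu,\nu)=\mathsf T\big[\|\mu_t-\nu_t\|_2^2\big],\quad D_n(\mu\|\nu)=\mathsf T[D(\mu_t\|\nu_t)].$$

Pinsker's inequality gives $S_n\le D_n$.

An action $y$ has loss $\ell_{xy}\in[0,1]$ if the next symbol is $x$. The loss function may depend on the history. The scheme $\Lambda_\rho$ chooses an action minimizing the $\rho_t$-expected loss. We assume that a minimizer exists, and ties are broken arbitrarily. Let $\ell_t^\rho\in[0,1]^{\mathcal X}$ be the loss vector of this action, and put

$$L_n^\rho=\mathsf T[\langle\mu_t,\ell_t^\rho\rangle],\qquad L=L_n^\mu,\qquad R=L_n^\rho-L\ge0.$$

For the *error loss* $\ell_{xy}=1[x\ne y]$, these are expected numbers of errors.

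### 2.2 The Case where $\mu\notin\mathcal M$

Bound (1) holds for any predictor $\rho$ with $b=D_n(\mu\|\rho)$, and for the error loss with $b=S_n(\mu,\rho)$ [Hut03a, Section 3]. Moreover, $D_n(\mu\|\xi)\le D_n(\mu\|\nu)+\ln w_\nu^{-1}$. These facts do not give (2), for two reasons.

**The mixture can fail.** Give equal weight to $\nu=\mathrm{Bernoulli}(3^{-n})$ and $\mathrm{Bernoulli}(2/3)$, and let $\mu$ produce $1000\ldots$. For $2\le t\le n$,

$$\xi(x_{<t}1)-\xi(x_{<t}0)\ge\tfrac12(2\cdot3^{-t}-3^{-n})>0.$$

So $\xi$ makes $n-1$ errors, although $L=0$ and $A_n(\mu,\nu)\le2$.

**Substituting another predictor into (1) does not help.** Let $\nu$ be a fair coin and let $\rho$ be arbitrary. For $k$ steps let $\mu$ emit a bit of $\rho$-probability at most $1/2$, and afterwards let it follow $\nu$. Then $A_n=k/2$, $S_n(\mu,\rho)\ge k/2$ and $L=(n-k)/2$. For $k\approx\sqrt n$, bound (1) is at least of order $n^{3/4}$, whereas (2) is of order $n^{1/2}$.

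### 2.3 Clipped Mixtures

Bayesian updating can be viewed as a market in which every model bets all of its weight. We limit how much a model can risk in one step. For $0<c<\infty$, define the closed convex cone

$$\mathcal C_c=\{u\in[0,\infty)^{\mathcal X}:\max u\le e^c\min u\},$$

and put $\mathcal C_\infty=[0,\infty)^{\mathcal X}$.

The next lemma adapts the market equilibrium of Eisenberg and Gale [EG59]. Part (b) is the usual optimality condition for logarithmic investment [BC80]. Clipping likelihood ratios is due to Huber [Hub65]; see [SR26] for constrained log-optimal bets.

**Lemma 1 (Market Prices).** *Let countably many $W_i>0$ sum to one, let $q_i$ be probability vectors, and let $c_i\in(0,\infty]$. There are a probability vector $p$ and payoffs $u_i\in\mathcal C_{c_i}$, positive on the support of $q_i$, such that*

*(a) $\sum_iW_iu_i(x)\le1$ for every $x$;*

*(b) $\langle q_i,h/u_i\rangle\le\langle p,h\rangle$ for every $h\in\mathcal C_{c_i}$, where the left sum runs over the support of $q_i$.*

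**Proof.** Maximize $F(u)=\sum_iW_i\langle q_i,\ln u_i\rangle$ subject to $u_i\in\mathcal C_{c_i}$ and (a). The feasible set is compact in the product topology. On this set,

$$\sum_{i>j}W_i\ln^+u_i(x)\le\sum_{i>j}W_i\sqrt{u_i(x)}\le\Big(\sum_{i>j}W_i\Big)^{1/2}.$$

So the sum of the positive parts in $F$ is continuous. The sum of the negative parts is lower semicontinuous. Hence the maximum is attained, and it is finite because $F(1)=0$.

There are finitely many constraints in (a), and $u\equiv1/2$ satisfies them strictly. By the Lagrange multiplier theorem for concave programs [Lue69, §8.3], there is $p\ge0$ with the following two properties. The maximizer also maximizes $F(u)-\sum_iW_i\langle p,u_i\rangle$ over all families $u_i\in\mathcal C_{c_i}$ with $F(u)$ and $\sum_iW_iu_i$ finite. It also satisfies $\sum_xp(x)=\sum_iW_i\langle p,u_i\rangle$.

Rescaling a single $u_i$ shows that $\langle p,u_i\rangle=1$, so $p$ sums to one. Replacing $u_i$ by $u_i+sh$ and differentiating at $s=0^+$ gives (b). ∎

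Let $\pi$ be a probability distribution on countably many values $c\in(0,\infty]$. The *clipped mixture* $\rho$ keeps an account $W_{\nu c}$ for each pair, initially $w_\nu\pi_c$. At time $t$, apply Lemma 1 to the positive accounts, normalized, with $q_{\nu c}=\nu_t$. Predict $\rho_t=p$, and then multiply $W_{\nu c}$ by $u_{\nu c}(x_t)$. If no account is positive, predict arbitrarily.

By (a), the accounts always sum to at most one. Accounts with finite $c$ stay positive.

### 2.4 Convergence in Clipped Entropy

Define

$$D^c(p\|q)=\sup\{\langle p,f\rangle-\ln\langle q,e^f\rangle:\ f\in\mathbb R^{\mathcal X},\ \max f-\min f\le c\}.$$

Divergences of this kind are studied in [DM22]. The variational formula for relative entropy says that $D^\infty=D$. Hence, for finite $c$ and every probability vector $p'$,

$$D^c(p\|q)\le\tfrac c2\|p-p'\|_1+D(p'\|q).\tag{3}$$

**Theorem 2 (Clipped Entropy Bound).** *For every $\mu$, $n$, $\nu\in\mathcal M$ and $c$ with $\pi_c>0$, the clipped mixture satisfies*

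$$\mathsf T[D^c(\mu_t\|\rho_t)]\le\mathsf T[D^{2c}(\mu_t\|\nu_t)]+\ln\frac1{w_\nu\pi_c}.$$

*Moreover, $\rho(x_{1:n})\ge\pi_\infty\xi(x_{1:n})$. In particular, $\rho=\xi$ if $\pi_\infty=1$.*

**Proof.** Let $c<\infty$, and let $g_t=\ln u_{\nu c}$ at time $t$. If $f$ has oscillation at most $c$, then $e^f\in\mathcal C_c$, so (b) gives $\langle\nu_t,e^{f-g_t}\rangle\le\langle\rho_t,e^f\rangle$. The oscillation of $f-g_t$ is at most $2c$. Therefore

$$\langle\mu_t,f\rangle-\ln\langle\rho_t,e^f\rangle\le\langle\mu_t,g_t\rangle+D^{2c}(\mu_t\|\nu_t).$$

Take the supremum over $f$ and apply $\mathsf T$. The account never exceeds one, so $\sum_tg_t(x_t)\le-\ln(w_\nu\pi_c)$, and the claim follows.

For $c=\infty$, (b) with indicator functions gives $\nu_t(x)\le\rho_t(x)u_{\nu\infty}(x)$. By induction,

$$w_\nu\pi_\infty\nu(x_{1:n})\le W_{\nu\infty}(x_{1:n})\rho(x_{1:n}).$$

Summing over $\nu$ gives the domination. The chain rule then gives the entropy bound. ∎

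## 3 Error and Loss Bounds

Section 3.1 states the main bound. Its predictor is constructed in Section 3.2, and the proof is in Section 3.3. Section 3.4 gives the bound for clipped mixtures.

### 3.1 Total Expected Loss

**Theorem 3 (Loss Bound for Arbitrary Environments).** *Let $1/\delta>30$ be an integer. There is a deterministic predictor $\rho$, depending only on $\mathcal M$, $w$ and $\delta$, with the following property. For every environment $\mu$, every $\nu\in\mathcal M$, every loss in $[0,1]$ and every $n$,*

$$L_n^\rho-L_n^\mu\;\le\;\frac{4A_n(\mu,\nu)+2\sqrt{L_n^\mu\,b}+b/\delta}{1-30\delta},\qquad b=\ln w_\nu^{-1}+6\ln\delta^{-1}.$$

For fixed $\delta$, the regret is $O(A+\sqrt{Lb}+b)$. Thus the order $\sqrt L$ in (1) survives as long as the total model error is $O(\sqrt L)$, even if $D_n(\mu\|\nu)=\infty$. If $A$ and $L$ stay bounded, so does the total loss.

When $\ln w_\nu^{-1}$ and $L/\ln w_\nu^{-1}$ are large, the bound is within a factor $1+O(\delta)$ of (2). The predictor need not know $A$, $L$, $n$ or the loss.

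### 3.2 The Multiscale Predictor

A user with informed loss $L$ is sensitive to relative forecast errors of size about $\sqrt{b/L}$. Different users therefore need different scales. A prior over all scales would cost an unbounded amount.

We instead give each scale its own conserved capital and refine the forecast from coarse scales to fine ones. Each pair of a model and a symbol is divided among the scales, so that its model error is charged only once. Nested intervals are borrowed from Lepski's method [Lep90], and choosing a forecast to balance bets is the idea of defensive forecasting [VTS05].

**Levels and accounts.** Put

$$\lambda=1-6\delta,\qquad P=\delta^{-4},\qquad H=\{\delta\,2^{-l\delta}:l=0,1,2,\dots\}.$$

Level $k=2,3,\dots$ has radius $r_k=2^{-k}$. It *matches* $\eta\in H$ if

$$r_k\le\delta\eta<2^Pr_k.$$

Its set of *stakes* $G_k$ consists of $\delta^2r_k$ and all $\eta$ that it matches. There are at most $1+\delta^{-5}$ stakes, each at most $\delta$.

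Level $k$ keeps accounts $W_{\nu c}$ for $\nu\in\mathcal M$ and $c\in G_k$, initially $w_\nu/|G_k|$. We check below that the accounts of each level remain positive and sum to one.

The levels are split into $P$ *chains* according to their residue modulo $P$. The chains run separately.

**Forecast.** At time $t$, put $q_\nu=(1-2^{-t})\nu_t+2^{-t}/|\mathcal X|$. Fix a chain and a symbol $x$, which we suppress in the notation. Start with the interval $I=[2^{-t}/|\mathcal X|,1]$ and with unassigned shares $a_\nu=1$.

Go through the levels of the chain in increasing order. We maintain the invariant that $I$ is a nonempty compact interval containing every $q_\nu$ with $a_\nu>0$.

At level $k$, let $\psi_k$ be zero on $[0,(1-\delta/2)r_k]$, one on $[r_k,\infty)$, and linear in between. For a candidate centre $m_k\in I$, define

$$\alpha_\nu=a_\nu\,\psi_k\Big(\frac{|q_\nu-m_k|}{m_k}\Big),\qquad d_\nu=\frac{\big(|q_\nu-m_k|-(1-\delta)r_km_k\big)_+}{q_\nu},$$

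$$s_{\nu c}=\alpha_\nu\,\operatorname{sgn}(q_\nu-m_k)\min\{c,d_\nu\}.$$

Here $\alpha_\nu$ is the share assigned to this level, and $s_{\nu c}$ is the account's bet on $x$. Choose the least $m_k\in I$ for which the bets balance:

$$\sum_{\nu,c}W_{\nu c}\,s_{\nu c}=0.\tag{4}$$

Such a point exists. The sum is continuous in $m_k$, and by the invariant it is nonnegative at the left end of $I$ and nonpositive at the right end.

Now replace $a_\nu$ by $a_\nu-\alpha_\nu$, and intersect $I$ with $[(1-r_k)m_k,(1+r_k)m_k]$. The invariant is preserved.

The intervals shrink to a point $m(x)>0$, and

$$|m-m_k|\le r_km_k\quad\text{for all levels of the chain.}\tag{5}$$

Let $\bar m$ be the average of the vectors $m$ over the $P$ chains. Predict $\rho_t=\bar m/\sum_x\bar m(x)$.

**Update.** Level $k$ settles its bets at the prices $z_k=(1-\delta)m+\delta m_k$, where $m$ belongs to its own chain:

$$W_{\nu c}\leftarrow W_{\nu c}\big(1+\lambda g_{\nu c}(x_t)\big),\qquad g_{\nu c}(x)=s_{\nu c}(x)-\langle z_k,s_{\nu c}\rangle.$$

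By (4), the accounts still sum to one.

To check positivity, consider the first level $\tau$ of the chain. There $q_\nu(x)\le m_\tau(x)/2$ implies $s_{\nu c}(x)=-c$, and $s_{\nu c}(x)\le c$ always holds. Give the pairs $(\nu,c)$ probabilities proportional to $cW_{\nu c}$; these do not depend on $x$. By (4), the event $q_\nu(x)>m_\tau(x)/2$ has probability at least $1/2$. So $m_\tau(x)$ is at most four times the mean of $q_\nu(x)$, and $\sum_xm_\tau(x)\le4$.

All centres of the chain, and $m$, are at most $\frac54m_\tau$. Hence at every level

$$\sum_xz_k(x)\le5,\qquad |g_{\nu c}|\le6c\le6\delta.\tag{6}$$

The accounts therefore stay positive.

### 3.3 Proof of Theorem 3

Fix $\nu$ and drop it from the notation, so that $q=q_\nu$. Put

$$A'=\mathsf T\big[\tfrac12\|\mu_t-q\|_1\big]\le A_n(\mu,\nu)+1,\qquad b'=\ln w_\nu^{-1}+\ln(1+\delta^{-5})\le b-1.$$

For a level $k$, with its $\alpha$ and $d$, define

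$$v=\frac{|q-z_k|}{q},\qquad \Delta_k=\mathsf T\Big[\sum_x\alpha\,|\mu_t-q|\Big].$$

The shares along a chain sum to at most one. Thus $\sum_k\Delta_k\le2A'$ along each chain.

**Geometry of one level.** Wherever $\alpha>0$, the numbers $q-z_k$ and $q-m_k$ have the same sign, and

$$\frac{\delta r_k}3\le d\le v\le d+\frac{2r_km_k}q,\qquad \lambda|q-m|\le qv.\tag{7}$$

Indeed, $\alpha>0$ implies $|q-m_k|>(1-\delta/2)r_km_k$, whereas (5) gives $|z_k-m_k|\le(1-\delta)r_km_k$. This proves the sign statement and the two bounds on $v$.

Next, use $q\le m_k+|q-m_k|$ in the denominator of $d$. The resulting fraction increases with $|q-m_k|$, so $d\ge\delta r_k/(2(1+r_k))\ge\delta r_k/3$.

For the last inequality, suppose $q>m_k$; the other case is symmetric. If $m\le q$, then $q-z_k\ge(1-\delta)(q-m)$. If $m>q$, then $m-q\le\frac\delta2r_km_k\le q-z_k$.

**Growth of one account.** For $c\in G_k$, put $h=\min\{c,d\}$ and

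$$\Gamma=\sum_x\alpha q\,(hv-h^2/2).$$

We claim that

$$\lambda^2\,\mathsf T[\Gamma]\le b'+c\Delta_k.\tag{8}$$

Let $\bar g=\langle q,g\rangle=\sum_x\alpha qhv$. By (6) and (7), $0\le\bar g\le\min\{6\delta,2\Gamma\}$. Since $g$ and $s$ differ by a constant,

$$\langle q,g^2\rangle\le\langle q,s^2\rangle+\bar g^2\le\sum_x\alpha qh^2+12\delta\Gamma.$$

For $|y|\le6\delta$ we have $\ln(1+y)\ge y-y^2/(2\lambda)$. Hence

$$\langle q,\ln(1+\lambda g)\rangle\ge\lambda\big(\bar g-\tfrac12\langle q,g^2\rangle\big)\ge\lambda^2\Gamma.$$

By (6), the function $y\mapsto\ln(1+\lambda(y-\langle z_k,s\rangle))$ is 1-Lipschitz on $[-c,c]$. Subtracting its value at zero shows that replacing $q$ by $\mu_t$ changes the last expectation by at most

$$\sum_x|\mu_t-q|\,|s|\le c\sum_x\alpha|\mu_t-q|.$$

The account starts at $e^{-b'}$ or more and never exceeds one. So $\mathsf T[\langle\mu_t,\ln(1+\lambda g)\rangle]\le b'$, which proves (8).

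Now fix $\eta\in H$, and let $Y=|\ell_t^\rho-\ell_t^\mu|\in[0,1]^{\mathcal X}$. The levels matching $\eta$ are $P$ consecutive integers, so each chain contains exactly one. Call the earlier levels *coarse*. They satisfy $r_k>\delta\eta$.

**Coarse levels.** Use the stake $c=\delta^2r_k$. Where $\alpha>0$, (7) gives $c\le3\delta d$. Hence $h=c$ and $hv-h^2/2\ge\lambda cv$. By (7) and (8),

$$\lambda^4\,\mathsf T\Big[\sum_x\alpha|q-m|\Big]\le\frac{b'}{\delta^2r_k}+\Delta_k.\tag{9}$$

**The matching level.** Use the stake $c=\eta$. Where $\alpha>0$,

$$\eta vY\le(hv-h^2/2)+\tfrac12(1+6\delta)\eta^2Y.$$

If $d\ge\eta$, this follows from $h=\eta\le v$ and $Y\le1$. If $d<\eta$, then $h=d$ and $m_k\le q(1+d)/(1-r_k)\le\frac32q$. So (7) gives $v\le d+3\delta\eta$, and it remains to use $\eta d\le(d^2+\eta^2)/2$ and $d^2/2\le hv-h^2/2$.

Multiply by $\alpha q/\eta$ and sum. Using (7), (8) and $\lambda(1+6\delta)\le1$, we get

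$$\lambda^4\,\mathsf T\Big[\sum_x\alpha|q-m|Y\Big]\le\frac{b'}\eta+\Delta_k+\frac\eta2\,\mathsf T\Big[\sum_x\alpha qY\Big].\tag{10}$$

**The remaining share.** If $a>0$ after the matching level $k$, then $|q-m_k|\le r_km_k$. Together with (5), this gives

$$|q-m|\le2r_km_k\le3r_kq\le\tfrac\eta2q.\tag{11}$$

**Summation.** The shares covered by (9), (10) and (11) sum to one. Add these bounds within each chain and average over the chains. The coarse levels of all chains together satisfy $\sum1/r_k\le2/(\delta\eta)$. Their average cost is therefore at most $2b'/(P\delta^3\eta)=2\delta b'/\eta$. We obtain

$$\lambda^4\,\mathsf T\Big[\sum_x|q-\bar m|Y\Big]\le(1+2\delta)\frac{b'}\eta+2A'+\frac\eta2\,\mathsf T[\langle q,Y\rangle].$$

Since $Y\le\min\{1,\ell_t^\rho+\ell_t^\mu\}$, we have $\mathsf T[\langle q,Y\rangle]\le R+2L+A'$. The definition of $\Lambda_\rho$ gives $\langle\bar m,\ell_t^\rho-\ell_t^\mu\rangle\le0$. Hence

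$$R\le\mathsf T[\langle\mu_t-\bar m,\ell_t^\rho-\ell_t^\mu\rangle]\le2A'+\mathsf T\Big[\sum_x|q-\bar m|Y\Big].$$

Combine these inequalities, using $\eta\le\delta$, $\lambda^4\ge1-24\delta$ and $2\lambda^4+\delta/2\le2$:

$$(1-25\delta)R\le4A'+(1+2\delta)\frac{b'}\eta+\eta L.$$

Choose the largest $\eta\in H$ with $\eta^2L\le b'$. Then $1/\eta\le\max\{1/\delta,(1+\delta)\sqrt{L/b'}\}$. So the right side is at most

$$(1+4\delta)\big(4A'+2\sqrt{Lb'}+b'/\delta\big).$$

Finally, $4A'+b'/\delta\le4A_n(\mu,\nu)+b/\delta$ and $(1-25\delta)/(1+4\delta)\ge1-30\delta$. ∎

### 3.4 Loss Bound for Clipped Mixtures

For $V\ge0$ and $0\le r\le1$, define

$$\Phi(U,V)=\sup_{0\le\eta<1}\{U\ln(1+\eta)+V\ln(1-\eta)\},\qquad \phi(r)=\tfrac{1+r}2\ln(1+r)+\tfrac{1-r}2\ln(1-r).$$

If $U\le V$, then $\Phi=0$. Otherwise $\Phi=(U+V)\phi(r)$, where $r=(U-V)/(U+V)$ is the optimal $\eta$, understood as a limit when $V=0$. We have $r^2/2\le\phi(r)\le r^2$.

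Put $c(\eta)=\ln\frac{1+\eta}{1-\eta}$. Let $\pi$ give mass $1/2$ to $\infty$. For all integers $i,j\ge1$, let it give mass $[2i(i+1)j(j+1)]^{-1}$ to $c(e^{-j/i})$, adding masses at equal values.

The next theorem allows the model error to be split, through an arbitrary intermediate environment $\mu'$, into a total variation part and an entropy part.

**Theorem 4 (Loss Bound for Clipped Mixtures).** *Let $\rho$ be the clipped mixture with this $\pi$. For arbitrary environments $\mu,\mu'$ and $\nu\in\mathcal M$, put*

$$A=A_n(\mu,\mu'),\qquad b=\ln w_\nu^{-1}+\mathsf T[D(\mu'_t\|\nu_t)],$$

$$B=b+6\ln(b+4)+3\ln\ln(15n)+1.$$

*For every loss in $[0,1]$ we have $\Phi(L_n^\rho-2A,\,L+2A)\le B$, and consequently*

$$R\le4A+B+\sqrt{4(L+2A)B+B^2}.\tag{12}$$

*If $A=0$, one may take $B=b+\ln2$. If $A=0$ and $\rho$ is replaced by $\xi$, one may take $B=b$.*

The last statement contains (1), together with its extension to nearby distributions in [Hut03a, Section 2.5].

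**Proof.** Assume $b<\infty$. For $0<\eta<1$, let $f=\ell_t^\rho\ln(1+\eta)+\ell_t^\mu\ln(1-\eta)$. Its oscillation is at most $c(\eta)$. By convexity,

$$e^f\le(1+\eta\ell_t^\rho)(1-\eta\ell_t^\mu)\le1+\eta(\ell_t^\rho-\ell_t^\mu).$$

Hence $\langle\rho_t,e^f\rangle\le1$, and so $\langle\mu_t,f\rangle\le D^c(\mu_t\|\rho_t)$ for every $c\ge c(\eta)$. Theorem 2 with $c=\infty$ now gives the bounds on $\Phi$ for $A=0$.

In general, put $U=L_n^\rho-2A$ and $V=L+2A$. Theorem 2 with $c=c(\eta)$, together with (3), gives

$$U\ln(1+\eta)+V\ln(1-\eta)\le b-\ln\pi_{c(\eta)}.\tag{13}$$

We may assume $\Phi(U,V)\ge1$. Since $U+V\le2n$, the optimizer $r$ is then at least $(2n)^{-1/2}$. Take

$$i=\lceil b\rceil+3,\qquad j=\lfloor i\ln(1/r)\rfloor+1,\qquad \eta=e^{-j/i}.$$

Then $re^{-1/i}\le\eta<r$. By concavity, the left side of (13) is at least $e^{-1/i}\Phi(U,V)$. Also $j+1\le\frac i2\ln(15n)$, so $1/\pi_{c(\eta)}\le i^4\ln^2(15n)$. Using $e^{1/i}\le1+1/(i-1)\le3/2$, we get $\Phi(U,V)\le B$.

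Finally, $\phi(r)\ge r^2/2$ gives

$$(R-4A)_+^2\le2B(R+2L).\tag{14}$$

Solving for $R$ yields (12). ∎

## 4 Optimality Properties

Section 4.1 shows that the constants 4 and 2 are best possible. Section 4.2 shows that the advantages of Theorems 3 and 4 cannot be combined in one predictor.

### 4.1 Lower Loss Bound

Here a predictor may be randomized, and it may know $\mathcal M$, $n$ and all parameters below. It sees the past symbols but is not told the loss. Its expected loss includes the average over its random choices.

**Theorem 5 (Lower Loss Bound).** *Fix $\theta\in(0,1]$, a rational $\gamma\ge0$ with $\theta+2\gamma\le1$, and $0<\delta<1/4$. Let $N=2^k-1$ be sufficiently large, and put $n=\lfloor(1-2\delta)\ln N/\phi(\theta)\rfloor$. There are a finite alphabet and a class $\mathcal M$ of $N$ i.i.d. environments with the following property. For every predictor $\rho$, there are an i.i.d. $\mu$, a model $\nu\in\mathcal M$ and a fixed finite loss matrix such that*

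$$A_n(\mu,\nu)=\frac{n\gamma(1+\theta)}{2(1-\gamma)},\qquad L_n^\mu\le n\Big(\frac{1-\theta}2-\gamma+\delta\Big),\qquad L_n^\rho\ge n\Big(\frac{1+\theta}2+\gamma-4\delta\Big).$$

Give $\mathcal M$ uniform weights. For $\gamma=0$ we have $\mu\in\mathcal M$. Letting $N\to\infty$ and then $\delta\to0$ gives

$$\Phi(L_n^\rho,L_n^\mu)\ge(1-o(1))\ln N.$$

Theorem 4 gives $\Phi(L_n^\xi,L_n^\mu)\le\ln N$. Thus, when the class is correct, the Bayes-mixture has the asymptotically best possible loss-independent bound at every noise level.

Next take $\gamma=\kappa\theta$ with a fixed rational $\kappa\ge0$, and $\delta=\theta^2$. Let $N\to\infty$ and then let $\theta\to0$ through the rationals. We get

$$R\ge(1+2\kappa-o(1))\,n\theta,\qquad 4A=(2\kappa+o(1))\,n\theta,\qquad 2\sqrt{L\ln N}\le(1+o(1))\,n\theta.$$

Therefore

$$R\ge(1-o(1))\big(4A+2\sqrt{L\ln N}\big).$$

Here $\ln N=o(n\theta)$ and $\ln\ln n=o(\ln N)$, so the remaining terms in Theorems 3 and 4 are negligible. Taking $\kappa=0$ and $\kappa$ large shows that neither constant can be lowered, even if the other is raised.

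**Proof of Theorem 5.** We hide the model error on random subsets of a large alphabet, a device also used in [BKM19]. We then choose a loss under which any one forecast is useful for only boundedly many models.

*Environments.* Choose an integer $m\ge1$ with $\gamma m$ integral. Let $\mathcal X=\{0,1\}^k\times[m]\times[J]$, with $J$ chosen last. For $x=(z,a,j)$, call $j$ the *block* of $x$. For nonzero $i\in\{0,1\}^k$, put

$$\chi_i(x)=(-1)^{i\cdot z},\qquad \nu_i(x)=\frac{1+\varepsilon\chi_i(x)}{|\mathcal X|},\qquad \varepsilon=\frac{\theta+\gamma}{1-\gamma}\le1.$$

These distributions define $\mathcal M$.

Draw $i$ uniformly. Independently for each block $j$, draw a uniform subset $Z_j\subseteq[m]$ of size $\gamma m$. Define

$$(\mu(x),\sigma(x))=\begin{cases}\big(\nu_i(x),\ \chi_i(x)\big),&a\notin Z_j,\\[1mm] \big((1-\chi_i(x))/|\mathcal X|,\ -\chi_i(x)\big),&a\in Z_j.\end{cases}$$

Then $\mu\le2/|\mathcal X|$ and $\langle\mu,\sigma\rangle=\theta+2\gamma$. The total variation distance from $\nu_i$ is $\gamma(1+\varepsilon)/2$, which gives the stated $A_n$.

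*Loss.* There is one good action, with loss $\delta+(1-\delta)1[\sigma(x)=-1]$. It gives the stated bound on $L_n^\mu$.

For every $T\subseteq\mathcal X$ with $|T|\le\delta|\mathcal X|$, there is a bad action with loss $(1-\delta)1[\sigma(x)=1,\ x\notin T]$. Each bad action has $\mu$-expected loss at least $\frac{1+\theta}2+\gamma-3\delta$.

It suffices to show that, at each time $t\le n$, the good action is chosen with probability at most $\delta$, averaged over $i$ and the $Z_j$. Some fixed choice of $i$ and the $Z_j$ then satisfies the theorem.

Let $p$ be the forecast at time $t$. Put $T=\{x:p(x)>1/(\delta|\mathcal X|)\}$ and $p'=p\cdot1_{\mathcal X\setminus T}$. If the good action is chosen, it is at least as good under $p$ as the bad action $T$. This implies $\langle p',\sigma\rangle\ge\delta$.

*Removing the hidden sets.* Condition on $i$, $x_{<t}$ and $p$. The sets $Z_j$ of unseen blocks are still independent and uniform, and on these blocks $\sigma$ has mean $(1-2\gamma)\chi_i$. Each block has $p'$-mass at most $1/(\delta J)$. Bounding the seen blocks directly and the unseen ones by their variance gives

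$$\mathbf E\big|\langle p',\sigma-(1-2\gamma)\chi_i\rangle\big|\le\frac{2n}{\delta J}+\frac2{\delta\sqrt J}.$$

So, apart from a probability that vanishes as $J\to\infty$, the good action requires the event

$$F=\{\langle p',\chi_i\rangle\ge\delta/2\}.$$

Let $Q$ be the law under which $i$ is uniform and the symbols are i.i.d. with distribution $(1+\theta\chi_i)/|\mathcal X|$. This distribution is the average of $\mu$ over the $Z_j$. The actual law of $(i,x_{<t},p)$ agrees with $Q$ on histories without a repeated block. The two laws therefore differ by at most $n^2/J$ in total variation.

*Counting.* The $\chi_i$ are orthogonal, so Bessel's inequality gives

$$\sum_i\langle p',\chi_i\rangle^2\le|\mathcal X|\,\|p'\|_2^2\le1/\delta.$$

Let $Q_0$ be the law under which the symbols are uniform and independent of $i$. It follows that $Q_0(F)\le4/(\delta^3N)$.

Under $Q$, the log-likelihood ratio $\ln(dQ/dQ_0)$ has mean at most $n\phi(\theta)\le(1-2\delta)\ln N$. Its variance is zero if $\theta=1$. Otherwise it is at most

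$$n(1-\theta^2)\operatorname{artanh}^2\theta\le n\theta^2\le2\ln N.$$

Split according to whether $dQ/dQ_0$ exceeds $N^{1-\delta}$. Chebyshev's inequality gives

$$Q(F)\le\frac2{\delta^2\ln N}+\frac4{\delta^3N^\delta}.$$

Choose $N$ so that this is at most $\delta/2$. Then choose $J$ so that the other errors total at most $\delta/2$. Neither choice depends on the predictor. ∎

### 4.2 The Price of Convergence in Mean Sum

Every Bayes-mixture has $S_\infty(\nu,\xi)<\infty$ for each of its components $\nu$. So does the predictor of Theorem 4, because it dominates $\xi/2$. This property alone forces an iterated logarithm.

**Theorem 6 (Iterated Logarithm).** *There are binary environments $\nu_-$ and $\nu_+$ with the following property. If $S_\infty(\nu_-,\rho)<\infty$, then for infinitely many $n$ there is an environment $\mu$ such that, for the error loss,*

$$A_n(\mu,\nu_+)\le\sqrt n\qquad\text{and}\qquad R\ge\tfrac16\sqrt{n\ln\ln n}.$$

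Theorem 3 gives $R=O(\sqrt n)$ in these environments. Its guarantee is therefore out of reach for every Bayes-mixture over every countable class containing $\nu_\pm$, whatever the positive weights and whatever constants are allowed.

**Proof.** Let $n_j=4^{j^2}$. For $j\ge2$, phase $j$ consists of the times $n_{j-1}<t\le n_j$. In this phase, put

$$\nu_\pm(1|x_{<t})=\tfrac12\pm\varepsilon_j,\qquad \varepsilon_j=\tfrac18\sqrt{(\ln j)/n_j}.$$

Up to time $n_1$, both environments are fair coins.

Let $F_j$ be the fraction of phase $j$ in which $\Lambda_\rho$ predicts 1. At each such step, the squared distance between $\rho_t$ and $\nu_-$ is at least $2\varepsilon_j^2$. Hence $\sum_j\mathbf E_{\nu_-}F_j<\infty$, and so $\mathbf E_{\nu_-}F_j\le1/j$ for infinitely many $j$.

For such a $j$, take $n=n_j$. Let $\mu$ follow $\nu_-$ before phase $j$ and $\nu_+$ from then on. Then

$$A_n(\mu,\nu_+)\le j\sqrt{n_{j-1}\ln j}=o(\sqrt n).$$

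Under $\nu_-$, the likelihood ratio $\mu(x_{1:n})/\nu_-(x_{1:n})$ has second moment at most $(1+32\varepsilon_j^2)^n\le\sqrt j$. By Cauchy–Schwarz, $\mathbf E_\mu F_j\le j^{-1/4}$. Therefore

$$R\ge2\varepsilon_j(n_j-n_{j-1})(1-j^{-1/4})=(1-o(1))\sqrt{\tfrac1{32}n\ln\ln n}.$$

Since $32<36$, the claim follows for large $j$. ∎

## 5 Miscellaneous

Section 5.1 gives an application, Section 5.2 discusses earlier work, and Section 5.3 lists open questions.

### 5.1 Games of Chance

Suppose profits per round lie in an interval of length $p_\Delta$, and the informed player has average expected profit $\bar p$. By (14), $R\le4A+2\sqrt{nB}$. So a player using the clipped mixture has positive expected profit whenever

$$\bar p>4p_\Delta A/n\qquad\text{and}\qquad n>\Big(\frac{2p_\Delta}{\bar p-4p_\Delta A/n}\Big)^2B.$$

This extends the time-to-win bound of [Hut03a] to games that the class describes only approximately.

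### 5.2 Expert Advice and Robust Estimation

**Expert advice.** If one loss is known in advance, the schemes $\Lambda_\nu$ can serve as experts. Since $L_n^\nu\le L+2A$, expert algorithms [FS97, HP05] then give regret $2A+O(\sqrt{(L+A)b}+b)$ with $b=1+\ln w_\nu^{-1}$. We do not improve on this for a single known loss. Those algorithms give up the loss-independence of (1), and Theorem 5 shows that keeping it raises the coefficient of $A$ from 2 to 4. The prior over clipping levels in Theorem 4 follows the practice of mixing over learning rates [CV10].

**Omniprediction.** An omnipredictor [GKRSW22] competes with every $\Lambda_\nu$ for a whole family of losses. For all bounded proper losses, this is already impossible with three symbols [SC26]. Measuring the model error by $A$ permits a guarantee for every alphabet.

**Robust estimation.** Hellinger bounds under misspecification are known for independent data [BBS17]. Appel and Kosoy [AK25] use a betting market to obtain sequential Hellinger bounds for neighbourhoods of the models. Converting a Hellinger bound to a loss bound, as in [Hut07], leaves a term of order $\sqrt{LA}$, as in the second example of Section 2.2.

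For i.i.d. density estimation in total variation, the optimal approximation factor is 2 [BKM19]. This corresponds to the doubling of $c$ in Theorem 2. A total variation bound alone gives a statistical term that grows with $n$ even when $L$ is small.

**Bayesian prediction.** Later work treats minimax log loss [Rya19], misspecified log loss [VF26], high-probability regret [FMZ26] and approximations of the mixture [LT26]. We know of no earlier loss-independent bound of order $A+\sqrt{Lb}+b$.

### 5.3 Outlook

Theorem 5 uses large alphabets, and the best constants for a fixed alphabet remain open. Our constructions involve infinitely many accounts, and we make no claim of computational efficiency. We also do not know the exact optimal bound when $A$ is comparable to $L$.

## 6 Summary

The error and loss bounds of universal sequence prediction extend to arbitrary true distributions, with one forecast still serving all bounded losses. The cost of a wrong class is four times the cumulative total variation error, and the statistical term keeps its leading constant 2. Both constants are optimal for loss-independent prediction. They can be approached uniformly in the horizon, but in general only by a predictor that gives up convergence in mean sum.

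## References

- [AK25] A. Appel and V. Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.
- [BBS17] Y. Baraud, L. Birgé and M. Sart. A new method for estimation and model selection: ρ-estimation. *Invent. Math.* 207, 2017.
- [BC80] R. Bell and T. Cover. Competitive optimality of logarithmic investment. *Math. Oper. Res.* 5, 1980.
- [BKM19] O. Bousquet, D. Kane and S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019.
- [CV10] A. Chernov and V. Vovk. Prediction with advice of unknown number of experts. *UAI*, 2010.
- [DM22] P. Dupuis and Y. Mao. Formulation and properties of a divergence used to compare probability measures without absolute continuity. *ESAIM: COCV* 28, 2022.
- [EG59] E. Eisenberg and D. Gale. Consensus of subjective probabilities: the pari-mutuel method. *Ann. Math. Statist.* 30, 1959.
- [FMZ26] M. Frey, J. Manton and J. Zhu. Online prediction of stochastic sequences with high probability regret bounds. arXiv:2602.16236, 2026.
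- [FS97] Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS* 55, 1997.
- [GKRSW22] P. Gopalan, A. Kalai, O. Reingold, V. Sharan and U. Wieder. Omnipredictors. *ITCS*, 2022.
- [HP05] M. Hutter and J. Poland. Adaptive online prediction by following the perturbed leader. *JMLR* 6, 2005.
- [Hub65] P. Huber. A robust version of the probability ratio test. *Ann. Math. Statist.* 36, 1965.
- [Hut03a] M. Hutter. Optimality of universal Bayesian sequence prediction for general loss and alphabet. *JMLR* 4:971–1000, 2003.
- [Hut03b] M. Hutter. Convergence and loss bounds for Bayesian sequence prediction. *IEEE Trans. Inform. Theory* 49, 2003.
- [Hut07] M. Hutter. On universal prediction and Bayesian confirmation. *Theoret. Comput. Sci.* 384, 2007.
- [Lep90] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 1990.
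- [LT26] Q. Li and S.-H. Teng. Approximate Solomonoff induction: on the robustness of learned universal predictors. arXiv:2610.29289, 2026.
- [Lue69] D. Luenberger. *Optimization by Vector Space Methods*. Wiley, 1969.
- [Rya19] D. Ryabko. On asymptotic and finite-time optimality of Bayesian predictors. *JMLR* 20, 2019.
- [SC26] The sample complexity of multi-class omniprediction. arXiv:2612.32399, 2026.
- [SR26] A. Saha and A. Ramdas. Optimal e-variables under constraints. arXiv:2604.21680, 2026.
- [VF26] S. Vituri and M. Feder. Misspecified universal learning. arXiv:2605.10282, 2026.
- [VTS05] V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. *AISTATS*, 2005.
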